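# Constant-factor approximations for the metric probabilistic TSP with correlated customers: common factors, Markov chains, and their limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the probabilistic traveling salesman problem (PTSP), a tour is fixed before the set of present customers is known, and absent customers are then skipped. For metric costs, constant-factor approximations are known when presences are independent. For the copula models used in exact algorithms for the correlated PTSP, the best guarantee has been the $O(\log n)$ bound that holds for every distribution. We obtain constant factors for metric instances with a depot, uniformly in the presence probabilities and relative to the cost of reoptimizing every realization. Our main theorem gives one tour that is within a constant factor for all values of a monotone common factor, provided that the conditional correlations have bounded row sums. It yields a deterministic constant-factor approximation for every Archimedean copula; for the Clayton and Gumbel copulas no depot is needed. We also give a randomized 130-approximation for every first-order Markov chain, and a constant factor for Gaussian D-vines with fixed truncation level and parameters bounded away from $\pm1$. In contrast, for second-order Markov chains every a priori tour can cost $\Omega(\log n/\log\log n)$ times as much as reoptimization. Under the Small-Set Expansion Hypothesis, this case is NP-hard to approximate within any constant.

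**Keywords:** Probabilistic traveling salesman problem; correlated customers; copulas; Markov chains; approximation algorithms

## 1 Introduction

The PTSP of Jaillet (1988) asks for a visiting order of all potential customers that is cheap on average after the absent customers have been deleted. A fixed order is easier to operate than a new route for each day. Its justification rests on a quantitative claim: fixing the order should cost little more than reoptimizing. For independent customers this claim is a theorem.

Customers are often dependent. Wissink (2023) modeled their presence by Archimedean copulas and by truncated D-vines of Gaussian copulas. Wang, Chen, and Ljubić (2026) recently found a convex representation of the expected cost under any distribution, and used it to solve instances of these models with presence probabilities of at least $0.9$. These methods leave two questions open, and both matter most when probabilities are small. Does a good a priori tour exist under such dependence? Can one be found in polynomial time? This paper answers both questions for these models and shows where the answers change.

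### 1.1 Review of existing approximation results

For independent customers, Shmoys and Talwar (2008) and Garg et al. (2008) obtained constant factors relative to reoptimization. Blauth et al. (2025) reached ratios below $3.1$ (randomized) and $5.9$ (deterministic) relative to the best a priori tour.

For arbitrary distributions, Schalekamp and Shmoys (2008) gave a randomized $O(\log n)$ guarantee. Expander constructions show that a logarithmic loss relative to reoptimization is unavoidable (Gorodezky et al. 2010, Bhalgat et al. 2011). Van Ee et al. (2018) proved APX-hardness for explicit scenario lists. They also gave constant factors when the scenarios are few, nearly complete, or nested. Gao et al. (2025) studied online problems under Markov random fields, with guarantees that weaken as the interactions grow. To our knowledge, no $o(\log n)$ guarantee was known for the PTSP under Archimedean copulas, D-vines, or Markov chains with arbitrary marginals.

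The closest technique is due to Goel and Post (2012). They stack the shallow-light trees of Khuller et al. (1995) to obtain one rent-or-buy tree that is good for all multiples of a fixed demand vector. Each layer multiplies path lengths by a constant, and the proportionality of the demands absorbs this loss. A common factor need not scale demands proportionally, so we need a construction in which the loss does not accumulate. Gupta et al. (2017) gave an online multi-sink version of shallow-light trees, with a logarithmic loss in weight.

### 1.2 Contributions and outline

All results assume the triangle inequality and, unless stated otherwise, a depot that is always present. All upper bounds are relative to reoptimization, and hence also to the optimal a priori tour.

- **Common factors.** Suppose that all conditional presence probabilities are nondecreasing in one random variable, and that the positive conditional correlations have row sums at most $\lambda$. Then one tour has ratio $O(\lambda)$ for all values of that variable (Theorem 7 and Corollary 8). Independent customers and nested scenarios are special cases. Every Archimedean copula admits a deterministic polynomial-time $O(1)$-approximation (Corollary 9). Under conditional independence the depot can be dropped (Proposition 10). The absolute constant is large and has not been optimized.

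- **D-vines and Markov chains.** An $L$-truncated Gaussian D-vine with parameters in $[-\rho,\rho]$, $\rho<1$, admits a deterministic ratio depending only on $L$ and $\rho$ (Theorem 5). Every first-order Markov chain admits a randomized ratio of $130$, however strong its correlations are (Theorem 13).

- **Limits.** For second-order Markov chains, the best a priori tour can lose a factor $\Omega(\log n/\log\log n)$. Under the Small-Set Expansion Hypothesis, every constant approximation ratio is NP-hard to achieve. Both statements hold for 2-truncated Gaussian D-vines with parameters in $\{0,1\}$ (Theorem 16). The same instances show that the factor $\lambda$ above is necessary.

Section 2 defines the models. Section 3 bounds the reoptimization cost from below and treats Gaussian D-vines. Sections 4 and 5 treat common factors and Markov chains. Section 6 proves the negative results, and Section 7 concludes.

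## 2 Problem formulation

In this section, we fix the notation, record two elementary lemmas, and define the dependence models.

### 2.1 Problem definition

Let $V=\{r,1,\dots,n\}$ consist of a depot $r$ and $n\ge2$ customers. The costs $c(u,v)\ge0$ are symmetric and satisfy the triangle inequality. Distinct vertices may be at distance zero. Write $c(v,S)=\min_{s\in S}c(v,s)$ and $q(U)=\sum_{v\in U}q_v$.

The Bernoulli variable $\xi_v$ indicates that $v$ is present, and $\xi_r=1$. Put $p_v=\mathbb P(\xi_v=1)$ and $A=\{v:\xi_v=1\}$. For a tour $\sigma$ on $V$, let $\phi(\sigma)$ be the expected length of its restriction to $A$. With $\mathrm{TSP}(A)$ denoting the length of a shortest tour on $A$, define
$$\mathrm{OPT}=\min_\sigma\phi(\sigma),\qquad Z=\mathbb E[\mathrm{TSP}(A)].$$
Thus $Z\le\mathrm{OPT}$ is the reoptimization cost. We write $\mathrm{MST}(S)$ for the length of a minimum spanning tree on $S$.

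A *routing tree* is a rooted tree whose nodes are placed at vertices of $V$, possibly several at one vertex. The root is placed at $r$, and each customer $v$ has a distinguished node placed at $v$. Edge lengths are given by $c$. Let $T[A]$ be the union of the root paths of the customers in $A$.

**Lemma 1.** *The tour $\sigma$ that lists the customers in a depth-first order of a routing tree $T$ satisfies $\phi(\sigma)\le2\,\mathbb E[c(T[A])]$.*

*Proof.* The restriction of $\sigma$ to $A$ shortcuts a depth-first traversal of $T[A]$. □

**Lemma 2.** *Let $\rho>0$, and attach independent events of probabilities $w_b$ to points $x_b$, with $1\le\sum_bw_b\le3/2$. Suppose that, for each $b$, the points at distance less than $\rho$ from $x_b$ carry total probability at most $1/2$. Then, with probability at least $1/32$, two events occur whose points are at least $\rho$ apart.*

*Proof.* Each $w_b\le1/2$, so $\prod_b(1-w_b)\ge4^{-3/2}=1/8$. Hence exactly the events $b$ and $b'$ occur with probability at least $w_bw_{b'}/8$. The sum of $w_bw_{b'}$ over unordered pairs at distance at least $\rho$ is at least $1/4$. □

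### 2.2 Dependence models

The *correlation load* of a distribution is
$$\lambda=1+\max_v\sum_{u\ne v}\frac{\mathrm{Cov}(\xi_u,\xi_v)^+}{\sqrt{p_up_v}},\tag{1}$$
where terms with $p_up_v=0$ are omitted. Each term is at most the positive part of the corresponding correlation. In particular, $\lambda=1$ when no pair is positively correlated.

A real random variable $\Theta$ is a *monotone factor* if $p_v(\theta)=\mathbb P(\xi_v=1\mid\Theta=\theta)$ is nondecreasing in $\theta$ for every $v$.

In an *Archimedean model*, $\xi_v=\mathbf 1\{U_v>1-p_v\}$, where $(U_1,\dots,U_n)$ has distribution function $\psi^{-1}(\sum_v\psi(u_v))$. Here $\psi:[0,1]\to[0,\infty]$ is any Archimedean generator for which this expression is a copula, and $\psi^{-1}$ is its pseudo-inverse.

An *$L$-truncated Gaussian D-vine* (Panagiotelis et al. 2012) is defined on one fixed ordering $1,\dots,n$ of all customers, which need not be related to $c$. It has parameters $\rho_{ij}\in[-1,1]$ for $i<j$, with $\rho_{ij}=0$ when $j-i>L$. Given any value of $(\xi_{i+1},\dots,\xi_{j-1})$, the pair $(\xi_i,\xi_j)$ has the Gaussian copula with parameter $\rho_{ij}$. Such a vine is a Markov chain of order $L$.

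## 3 Bounding the reoptimization cost by pairwise correlations

In this section, we construct a rent-or-buy solution from the marginals alone and show that it costs $O(\lambda)Z$. We then bound $\lambda$ for Gaussian D-vines.

### 3.1 The core of a probability vector

Let $q\in[0,1]^V$ with $q_r=1$. Let $R(v)$ be the smallest radius of a closed ball around $v$ with $q$-mass at least one. The function $R$ is 1-Lipschitz, and $R(v)\le c(v,r)$.

We use a greedy selection of the kind introduced by Mettu and Plaxton (2003). Start with $S=\{r\}$, scan the customers by nondecreasing $R$, and add $v$ to $S$ if $c(v,S)>4R(v)$. Call the final set $S$ the *core* of $q$, and put
$$F(q)=2\,\mathrm{MST}(S)+\sum_vq_v\,c(v,S).$$

**Proposition 3.** *If a distribution has marginals $p\ge q$ and correlation load at most $\lambda$, then*
$$\sum_vq_vR(v)\le6\lambda Z\qquad\text{and}\qquad F(q)\le32\lambda Z.$$

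*Proof.* Retaining each present customer independently with probability $q_v/p_v$ increases neither $Z$ nor the load. We may therefore assume $p=q$.

Say that distinct vertices $u,v$ *conflict* if $c(u,v)<(R(u)+R(v))/3$. The Lipschitz property then gives $c(u,v)<R(v)$. So the vertices in conflict with $v$ have mass less than one, and the depot has no conflicts.

Order the customers by nondecreasing $p_v$. Mark each present customer independently with probability $1/(2\lambda)$. Keep a marked customer if no earlier conflicting customer is marked. Given that $v$ is marked, the expected number of earlier conflicting marked customers $u$ is
$$\frac1{2\lambda}\sum_u\Big(p_u+\frac{\mathrm{Cov}(\xi_u,\xi_v)}{p_v}\Big)\le\frac{1+(\lambda-1)}{2\lambda}=\frac12,$$
because $p_v\ge\sqrt{p_up_v}$. Thus $v$ is kept with probability at least $p_v/(4\lambda)$. The kept customers do not conflict, so a tour through them and $r$ has length at least two thirds of the sum of their radii. This proves the first inequality.

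For $s\in S$, let $U_s$ be the closed ball of radius $R(s)$ around $s$. By (1) and $\sqrt{p_up_v}\le(p_u+p_v)/2$, we have $\mathrm{Var}\,|A\cap U_s|\le\lambda p(U_s)$. The second moment inequality gives
$$\mathbb P(A\cap U_s\ne\varnothing)\ge\frac{p(U_s)}{p(U_s)+\lambda}\ge\frac1{2\lambda}.$$
Let $S_A=\{s\in S:A\cap U_s\ne\varnothing\}$. Distinct $s,s'\in S$ satisfy $c(s,s')>4\max\{R(s),R(s')\}$, so $U_s$ and $U_{s'}$ are at least $c(s,s')/2$ apart. Choosing one present vertex in each ball that is hit shows $\mathrm{TSP}(S_A)\le2\,\mathrm{TSP}(A)$.

Let $\kappa(t)$ count the components not containing $r$ in the graph on $S$ whose edges have length at most $t$. Then $\mathrm{MST}(S)=\int_0^\infty\kappa(t)\,dt$. A tour on $S_A$ enters each such component that it meets by an edge longer than $t$. Each component is met with probability at least $1/(2\lambda)$. Integrating over $t$ gives
$$\mathrm{MST}(S)\le2\lambda\,\mathbb E[\mathrm{TSP}(S_A)]\le4\lambda Z.$$
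Finally, $c(v,S)\le4R(v)$ for all $v$, so $F(q)\le8\lambda Z+24\lambda Z$. □

### 3.2 Truncated Gaussian D-vines

Let $\mathrm{mc}(X;Y)$ be the maximal correlation between a function of $X$ and a function of $Y$, taken to be zero if either variable is constant. The next proof uses a tensorization argument of the kind developed by Peyre (2010).

**Lemma 4.** *Suppose that $|\rho_{ij}|\le\rho<1$ in an $L$-truncated Gaussian D-vine, where $L\ge1$. Put $\eta=(1-\rho^2)^{L(L+1)/2}$. Then $\lambda\le4L/\eta$.*

*Proof.* The quantity $1-\mathrm{mc}(X;Y)^2$ is the largest $\alpha\le1$ such that $\mathbb E\,\mathrm{Var}(f(X)\mid Y)\ge\alpha\,\mathrm{Var}f(X)$ for all $f$. Conditioning twice gives
$$1-\mathrm{mc}(X;(Y,Y'))^2\ge\big(1-\mathrm{mc}(X;Y)^2\big)\min_y\big(1-\mathrm{mc}(X;Y'\mid Y=y)^2\big).\tag{2}$$
Two jointly normal variables with correlation $\rho_{hj}$ have maximal correlation $|\rho_{hj}|$ (Gebelein 1941). Hence $\xi_h$ and $\xi_j$, given the variables between them, have maximal correlation at most $|\rho_{hj}|$.

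Fix $i$ and put $X=(\xi_1,\dots,\xi_i)$. For $j>i$, condition on $\xi_{i+1},\dots,\xi_{j-1}$, and apply (2) to $\xi_j$ while revealing $\xi_i,\xi_{i-1},\dots,\xi_1$. Under this conditioning, $1-\mathrm{mc}(\xi_j;X)^2\ge\prod_{h\le i}(1-\rho_{hj}^2)$. Maximal correlation is symmetric, so we can now apply (2) to $X$ while revealing $\xi_{i+1},\dots,\xi_n$:
$$1-\mathrm{mc}\big(X;(\xi_{i+1},\dots,\xi_n)\big)^2\ge\prod_{h\le i<j}(1-\rho_{hj}^2)\ge\eta.$$

Consecutive groups of $L$ variables form a first-order Markov chain, and maximal correlation is submultiplicative along such a chain. Variables that are $m$ groups apart therefore have absolute correlation at most $(1-\eta/2)^m$. Thus $\lambda\le L\big(1+2\sum_{m\ge1}(1-\eta/2)^m\big)\le4L/\eta$. □

**Theorem 5.** *Under the assumptions of Lemma 4, a tour with $\phi(\sigma)\le256\,L\,(1-\rho^2)^{-L(L+1)/2}Z$ can be computed from $c$ and $p$ in deterministic polynomial time.*

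*Proof.* Take a minimum spanning tree on the core of $p$, and attach every other customer to its nearest core vertex. Lemma 1 gives $\phi(\sigma)\le2F(p)$. Apply Proposition 3 and Lemma 4. □

## 4 One tour for all values of a common factor

A common factor can make the unconditional load of order $n$. Conditioning on the factor removes this dependence, but produces a different core for each of its values. In this section, we serve all these cores with one tree.

### 4.1 A routing tree for a sequence of cores

**Proposition 6.** *Let $S_0=\{r\}$. For $k=1,\dots,m$, let $S_k\ni r$ be given with a tour of length at most $2^k$. In polynomial time, one can construct a routing tree and edge sets $E_0=\varnothing,E_1,\dots,E_m$ such that, for every $i$:*

*(i) $c(E_i)\le4000\cdot2^i$;*

*(ii) the edges outside $E_i$ on the root path of any customer $v$ have total length at most $1600\,c(v,S_i)$.*

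*Proof.* Merge vertices at distance zero; they can be restored by edges of length zero. By appending copies of $\{r\}$ and then $V$ to the sequence, assume $S_m=V$. Put $d_k(v)=c(v,S_0\cup\dots\cup S_k)$. The *level* of $v$ is the least $k$ with $v\in S_k$. For a customer $v$ of level $k$, put $\delta(v)=d_{k-1}(v)>0$.

*Step 1: segments.* Scan the vertices of level $k$ along the tour on $S_k$, starting from $r$, and cut them into paths called *segments*. As in Khuller et al. (1995), append $u$ to the current segment if the resulting path has length at most $\delta(u)/2$. Otherwise, or if $u$ is the first vertex, start a new segment with *head* $u$. The parent of a non-head is its predecessor in the segment.

The function $d_{k-1}$ is 1-Lipschitz. So if $u$ lies in the segment with head $y$, then
$$\tfrac12\delta(u)\le\delta(y)\le\tfrac32\delta(u),\quad\text{and the segment path from $u$ to $y$ has length at most }\delta(y).\tag{3}$$
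The part of the tour leading to a head $y$ from the previous head, or from $r$, has length at least $\delta(y)/2$. Hence
$$\sum_{y\text{ head of level }k}\delta(y)\le2^{k+1}.\tag{4}$$

*Step 2: exits.* For each head $y$ and each $s\in\{2\delta(y),4\delta(y),8\delta(y),\dots\}$, introduce a node $(y,s)$ placed at $y$. We call it an *exit* of *size* $s$, and give it the level of $y$. The parent of $y$ is its *basic* exit $(y,2\delta(y))$.

Consider an exit $(y,s)$ of level $k$. Let $j\in\{0,\dots,k-1\}$ be the least index with
$$d_j(y)\le\Big(2-\frac1{k-j}\Big)s.\tag{5}$$
The index $k-1$ always qualifies. If $j=0$, the parent of $(y,s)$ is the root. Otherwise put $h=k-j$. The minimality of $j$ gives
$$d_{j-1}(y)>\tfrac32s,\qquad d_{j-1}(y)-d_j(y)>\frac{s}{h(h+1)}.\tag{6}$$
Let $u$ be a vertex of level at most $j$ that is nearest to $y$. By (6), it has level exactly $j$, and $\delta(u)>s/(h(h+1))$. Let $y'$ be the head of its segment.

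(a) If $\delta(y')\ge3s$, the parent of $(y,s)$ is $u$.

(b) Otherwise, the parent is the exit $(y',s')$ with the least size $s'\ge6s$. Since $2\delta(y')<6s$, and by (3),
$$s'<12s<24\,h(h+1)\,\delta(y').\tag{7}$$

In every case, the parent edge of an exit of size $s$ has length at most $5s$ and leads to a lower level. We create only the exits that lie on root paths of customers, so the tree has polynomial size.

Every customer is within tree distance $s$ of each exit of size $s$ on its root path. This holds at the first exit by (3), and it passes from each exit to the next. Indeed, the distance to the next exit is at most $s+2s+\delta(y')$. This is at most $2\delta(y')$ in case (a), and at most $6s\le s'$ in case (b).

*Step 3: the sets $E_i$.* For $i\ge1$, let $E_i$ consist of:

- the segment edges of level at most $i$, including the edges from heads to their basic exits;
- the parent edges of the basic exits of level $i$;
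- for each $h\ge1$, the parent edges of the exits $(y,s)$ of level $i-h$ with $s<24\,h(h+1)\,\delta(y)$.

The last group includes all basic exits of level below $i$. The sizes at one head form a geometric sequence. Using (4) and $\sum_{h\ge1}h(h+1)2^{-h}=8$, we get
$$c(E_i)\le2\cdot2^i+20\cdot2^i+\sum_{h\ge1}5\cdot48\,h(h+1)\,2^{i-h+1}=3862\cdot2^i.$$
This proves (i). By (7), we also have the following property.

(∗) After the parent edge of an exit of level at most $i$, a root path uses only edges of $E_i$.

*Step 4: the remaining path length.* Let $(y_1,s_1),(y_2,s_2),\dots$ be the exits on the root path of $v$, with levels $k_1>k_2>\cdots$. If $k_1\le i$, the whole path lies in $E_i$. Otherwise, let $t$ be the last index with $k_t>i$. By (∗), only three parts of the path can lie outside $E_i$:

- the path to $(y_t,s_t)$, of length at most $s_t$;
- the parent edge of that exit, of length at most $5s_t$;
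- in case (b), the parent edge of the next exit, of length at most $60s_t$.

Their total length is at most $66s_t$. Since $d_{k_t-1}(v)\le d_i(v)\le c(v,S_i)$, it remains to show that $s_t\le24\,d_{k_t-1}(v)$.

If $t=1$, then (3) gives $s_1\le3\delta(v)$. Suppose $t>1$, and put $\Delta=d_{k_t-1}(y_{t-1})$. By (6), $\Delta>\frac32s_{t-1}$, so
$$d_{k_t-1}(v)\ge\Delta-s_{t-1}\ge\Delta/3.$$
If exit $t-1$ used case (b), then $s_t<12s_{t-1}<8\Delta$. If it used case (a) with vertex $u$, then $s_t\le3\delta(u)\le3(c(u,y_{t-1})+\Delta)\le6\Delta$. In both cases $s_t\le24\,d_{k_t-1}(v)$, which proves (ii). □

The dependence of the threshold (5) on $k-j$ is what makes the construction work. An exit of level $j$ with size about $h^2$ times the basic size is used only by paths coming from about $h$ or more levels higher. Those levels have an exponentially larger budget and can pay for it.

### 4.2 The simultaneous guarantee

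A *chain* is a finite set $\mathcal Q$ of vectors $q\in[0,1]^V$ with $q_r=1$ that is totally ordered coordinatewise. It *tracks* a vector $p$ if some $q\in\mathcal Q$ satisfies
$$q_v\le p_v\le\max\{8q_v,\;1/(2n)\}\qquad\text{for all }v.\tag{8}$$

**Theorem 7.** *There is an absolute constant $C$ with the following property. Given a metric instance with a depot and a chain $\mathcal Q$, a deterministic polynomial-time algorithm finds one tour $\sigma$ such that $\phi(\sigma)\le C\lambda Z$ for every distribution whose marginals are tracked by $\mathcal Q$. Here $\phi$, $\lambda$, and $Z$ refer to that distribution.*

*Proof.* Scale $c$ so that every positive value $F(q)$, $q\in\mathcal Q$, exceeds one. For $1\le k\le\lceil\log_2\max_qF(q)\rceil$, let $S_k$ be the core of the largest $q\in\mathcal Q$ with $F(q)\le2^k$, or $\{r\}$ if there is none. Doubling a minimum spanning tree gives a tour on $S_k$ of length at most $2^k$. Apply Proposition 6, and let $\sigma$ be a depth-first order of the resulting tree.

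Fix a distribution and a vector $q$ as in (8). If $F(q)>0$, put $k=\lceil\log_2F(q)\rceil$. The vector defining $S_k$ dominates $q$, so
$$c(E_k)\le8000F(q),\qquad\sum_vq_v\,c(v,S_k)\le2^k\le2F(q).$$
If $F(q)=0$, put $k=0$; then both left-hand sides vanish.

Let $V'=\{v:p_v>8q_v\}$, so that $p(V')\le1/2$. Consider the vector that equals $p$ on $V'\cup\{r\}$ and vanishes elsewhere. Its radii are $R(v)=c(v,r)$, so Proposition 3 gives $\sum_{v\in V'}p_v\,c(v,r)\le6\lambda Z$. Therefore
$$\mathbb E[c(T[A])]\le c(E_k)+1600\sum_vp_v\,c(v,S_k)\le8000F(q)+1600\big(16F(q)+6\lambda Z\big).$$
Proposition 3 and Lemma 1 complete the proof, with $C<2.2\cdot10^6$. □

**Corollary 8.** *Let $\Theta$ be a monotone factor, and suppose that every conditional distribution has load at most $\lambda$. Then one tour is within a factor $C\lambda$ of reoptimization conditionally on each value of $\Theta$, and hence unconditionally. It can be computed in polynomial time from the $O(n\log n)$ rounded vectors defined in the proof, without knowing the law of $\Theta$.*

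*Proof.* Round $p_v(\theta)$ down to a power of two if it exceeds $1/(2n)$, and to zero otherwise. Each rounded coordinate is monotone in $\theta$ and takes $O(\log n)$ values. The rounded vectors thus form a chain of size $O(n\log n)$ that tracks every $p(\theta)$. □

For example, nested scenarios and one-factor Gaussian copulas with nonnegative loadings both have conditional load one.

**Corollary 9.** *For every Archimedean model with a depot, a tour with $\phi(\sigma)\le CZ$ can be computed in deterministic polynomial time from $c$ and the numbers $a_v=\psi(1-p_v)\in[0,\infty]$.*

*Proof.* By McNeil and Nešlehová (2009, Theorem 3.1), $(\psi(U_v))_{v\le n}$ is a positive random multiple of an independent uniform point $Y$ of the unit simplex. Write it as $(n-1)Y/\Theta$. Given $\Theta=\theta$, customer $v$ is absent exactly when $Y_v\ge x_v$, where $x_v=\theta a_v/(n-1)$. We have
$$\mathbb P(Y_v\ge x_v)=(1-x_v)_+^{n-1},\qquad\mathbb P(Y_u\ge x_u,\,Y_v\ge x_v)=(1-x_u-x_v)_+^{n-1}.$$
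Since $(1-x_u-x_v)_+\le(1-x_u)_+(1-x_v)_+$, the conditional load is one. Moreover,
$$\tfrac12\min\{1,\theta a_v\}\le p_v(\theta)\le\min\{1,\theta a_v\}.\tag{9}$$
So the vector with customer coordinates $q^j_v=\frac12\min\{1,2^ja_v\}$ satisfies (8) whenever $2^j\le\theta<2^{j+1}$.

Only polynomially many of these vectors are needed. They stop changing once $2^ja_v\ge1$ for all positive $a_v$. When $\theta a_v\le1/(2n)$ for all finite $a_v$, their limit as $j\to-\infty$ satisfies (8). Apply Theorem 7 and average over $\Theta$. □

The slack in (8) allows each $a_v$ to be replaced by a rational number between $a_v/2$ and $a_v$. Because the demands in (9) are proportional, the tree of Goel and Post (2012) could replace Proposition 6 in this corollary. Their theorem does not cover the general setting of Corollary 8.

### 4.3 Instances without a depot

**Proposition 10.** *For instances without a depot, Theorem 7 remains valid for independent distributions, with a different absolute constant.*

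*Proof.* Here $V$ consists of the customers only. Let $q^0$ be the least member of $\mathcal Q$ with $q^0(V)\ge2$. If there is none, return any tour. Otherwise, let $U$ be a closed ball of least radius $\rho$ with $q^0(U)\ge1$, centered at a vertex. Add a depot $r$ at its center, apply Theorem 7, and delete $r$ from the tour. Fix an independent distribution and a vector $q$ as in (8).

Suppose that $q(V)<2$, so $p(V)\le17$. Every tour has expected cost at most $2\Sigma$, where $\Sigma=\sum_{u<v}p_up_v\,c(u,v)$. On the other hand, $\mathrm{TSP}(A)\ge|A|^{-2}\sum_{u<v\in A}c(u,v)$ for nonempty $A$, and $\mathbb E[\,|A|\mid u,v\in A]\le19$. Jensen's inequality gives $Z\ge\Sigma/19^2$.

Otherwise $p\ge q^0$. Adding $r$ increases $\mathrm{TSP}(A)$ by at most $2\rho+2X$. Here $X$ is the distance between $U$ and $A\setminus U$, or zero if $A\subseteq U$. The set $A$ meets $U$ with probability at least $1/2$, independently of $X$, so $\mathbb E[X]\le2Z$.

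If $\rho>0$, choose a set of $q^0$-mass in $[2,3]$ and thin its presence probabilities to $q^0/2$. Every open ball of radius $\rho$ then has mass less than $1/2$, so Lemma 2 gives $\rho\le32Z$. Thus adding the depot increases $Z$ by at most a constant factor. □

The Clayton copula with positive parameter and the Gumbel copula are mixtures of independent distributions with $p_v(\theta)=1-e^{-\theta a_v}$ (Marshall and Olkin 1988). These probabilities satisfy (9). Both models therefore admit deterministic constant-factor approximations without a depot.

## 5 First-order Markov chains

In this section, $\xi_1,\dots,\xi_n$ is a Markov chain with arbitrary, time-dependent transition probabilities. We group strongly dependent customers into blocks and attach the blocks to a sampled tree. The sampling argument adapts boosted sampling (Gupta et al. 2004).

Delete the customers with $p_v=0$; they can be inserted anywhere in the final tour. Until Theorem 13, assume that consecutive variables have nonnegative covariance.

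A *run* is a maximal interval of present customers. Let $\nu(I)$ be the probability that the interval $I$ is a run. For $S\ni r$, let $h_I(S)$ be the length of a minimum spanning tree on $I\cup\{*\}$, where the edge $\{v,*\}$ has length $c(v,S)$. This is the cost of attaching $I$ to $S$, and it is nonincreasing in $S$. Put $\bar h_I=\mathbb E[h_I(A)]$. Doubling and shortcutting the subtrees below $*$ shows that
$$\bar h_B\le2\bar h_I\qquad\text{for }B\subseteq I.\tag{10}$$

**Lemma 11.** $\sum_I\nu(I)\,\bar h_I\le Z$.

*Proof.* Orient a minimum spanning tree on $A$ toward $r$. The parent edges of a run $I$ attach it to $A\setminus I$. Hence the sum of $h_I(A\setminus I)$ over all runs is at most $\mathrm{TSP}(A)$.

Let $I=[a,b]$. By the Markov property, the law of $A\setminus I$ given that $I$ is a run equals its law given $\xi_{a-1}=\xi_{b+1}=0$. Conditions on nonexistent indices are omitted. The law of $\xi$ is a product of log-supermodular factors, so decreasing functions of $\xi$ are positively correlated (Fortuin et al. 1971). Therefore
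$$\mathbb E[h_I(A\setminus I)\mid I\text{ is a run}]\ge\mathbb E[h_I(A\setminus I)]\ge\bar h_I.$$
Multiply by $\nu(I)$ and sum over $I$. □

Define the forward and backward survival probabilities and their geometric mean by
$$s_k=\mathbb P(\xi_{k+1}=1\mid\xi_k=1),\qquad t_k=\mathbb P(\xi_k=1\mid\xi_{k+1}=1),\qquad\gamma_k=\sqrt{s_kt_k}.$$
For $i\le k\le j$, the Markov property gives
$$\mathbb P([i,j]\subseteq A)=(t_i\cdots t_{k-1})\,p_k\,(s_k\cdots s_{j-1}).\tag{11}$$
Going from left to right, partition the customers into maximal intervals $B=[a,b]$ with $\gamma_a\cdots\gamma_{b-1}\ge2/3$. Call these intervals *blocks*, and put $f_B=\mathbb P(B\subseteq A)>0$.

**Lemma 12.** $\sum_B\mathbb P(A\cap B\ne\varnothing)\,\bar h_B\le\frac{63}{2}Z$.

*Proof.* For $B=[a,b]$, put $\tau_k=t_a\cdots t_{k-1}$ and $s=s_a\cdots s_{b-1}$. By (11), $p_k\le f_B/(s\tau_k)$ for $k\in B$. Considering the first present customer of $B$, we obtain
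$$\mathbb P(A\cap B\ne\varnothing)\le p_a+\sum_{k=a}^{b-1}p_{k+1}(1-t_k)\le\frac{f_B}{s}\Big(1+\sum_{k=a}^{b-1}\Big(\frac1{\tau_{k+1}}-\frac1{\tau_k}\Big)\Big)=\frac{f_B}{s\tau_b}\le\frac94f_B.\tag{12}$$

Let $B'=[a',b']$ be the $m$-th block to the right of $B$. By (11), the probability that one run contains both blocks is at most $f_B\,s_b\cdots s_{a'-1}$. It is also at most $f_{B'}\,t_b\cdots t_{a'-1}$. Take the geometric mean of these bounds and use the maximality of the $m-1$ blocks in between. The probability is then at most $\sqrt{f_Bf_{B'}}\,(2/3)^{m-1}$.

For a block $B$ contained in an interval $I$, put $x_{I,B}=f_B^{-1/2}\big/\sum_{B'\subseteq I}f_{B'}^{-1/2}$. Then $\sum_{I\supseteq B}\nu(I)=f_B$, and
$$\sum_{I\supseteq B}\frac{\nu(I)}{x_{I,B}}=\sum_{B'}\mathbb P(\text{one run contains }B\cup B')\sqrt{f_B/f_{B'}}\le f_B\Big(1+2\sum_{m\ge1}(2/3)^{m-1}\Big)=7f_B.$$
The Cauchy–Schwarz inequality gives $f_B\le7\sum_{I\supseteq B}\nu(I)x_{I,B}$. Together with (12) and (10), this yields
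$$\sum_B\mathbb P(A\cap B\ne\varnothing)\,\bar h_B\le\frac{63}4\sum_I\nu(I)\sum_{B\subseteq I}x_{I,B}\,\bar h_B\le\frac{63}2\sum_I\nu(I)\,\bar h_I.$$
Apply Lemma 11. □

**Theorem 13.** *For a metric instance with a depot whose presences form a first-order Markov chain, a randomized polynomial-time algorithm finds a tour with $\mathbb E[\phi(\sigma)]\le130Z$. The factor is $65$ if all consecutive covariances are nonnegative.*

*Proof.* In the nonnegative case, sample a set $S$ with the law of $A$ and build a minimum spanning tree on it. Attach each block $B$, using new nodes for its customers, by a forest of length $h_B(S)$. Lemmas 1 and 12 give $\mathbb E[\phi(\sigma)]\le2(Z+\frac{63}2Z)=65Z$.

In general, the correlation of $\xi_i$ and $\xi_j$ is the product of the consecutive correlations between them, with the value zero for constant variables. Split the customers into two classes by the parity of the number of negative consecutive correlations preceding them. Each class is a Markov chain with nonnegative correlations, and its reoptimization cost is at most $Z$. Concatenate the two tours at the depot. □

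## 6 Second-order Markov chains

In this section, we show that Theorem 13 does not extend to chains with one more step of memory. The instances consist of disjoint, independent blocks and one rare scenario in which everyone is present. The rare scenario forces customers at the same location to be visited in few groups, which ties the blocks together. As in Gorodezky et al. (2010), the metric comes from an expander.

### 6.1 Construction and cost bounds

Fix integers $g\ge2$ and $M\ge8$. Let $H$ be a weighted graph, identified with its random walk operator. Measures, means, and norms refer to stationary distributions. We use two properties that $H$ may have.

**(Y)** The vertex set $V_H$ has a partition into $\kappa=Mg^2$ parts of equal measure, such that a stationary step changes part with probability at most $1/g$.

**(N)** Every $f:V_H\to[0,1]$ with mean at most $6g/M$ satisfies $\|Hf\|^2\le1/(2Mg^2)$.

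Split each vertex of measure $\alpha$ into $\lceil\alpha|V_H|\rceil$ equal copies. This preserves (Y), and it preserves (N) by averaging $f$ over copies. We may thus assume that every vertex has measure at most $2/|V_H|$.

Let $G$ be a $D$-regular multigraph on $N$ vertices, with $D=g^{O(1)}$ and $2Mg^3D^g\le N\le8Mg^3D^g$. We require that every nontrivial eigenvalue of its walk operator have square at most $1/(12g^3)$. A power of the 8-regular Margulis graph has these properties. That graph exists on every square number of vertices, and its nontrivial walk eigenvalues have absolute value at most $5\sqrt2/8$ (Hoory et al. 2006, Section 8).

*Locations.* Let $\Omega=V_H\times V_G$, with walk $P=H\otimes G$ and stationary measure $\pi\le2/|\Omega|$. Distinct locations $(u,x)$ and $(u',x')$ are at distance $\min\{g,\max\{1,\mathrm{dist}_G(x,x')\}\}$. The depot is at distance $g$ from every location. These distances form a metric.

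*Customers.* Draw a center from $\pi$, and then draw $g$ independent $P$-neighbors of it. Let $Q$ be the law of the resulting $g$-tuple. For each tuple $b$ in its support, create a *block* of $g$ new customers at these locations, and put $w_b=MQ(b)$.

Each block has diameter at most two. A ball of radius $g-1$ in $G$ has at most $D^g$ vertices. Hence, for every location $\omega$,
$$\sum\{w_b:\ b\text{ has a customer at distance less than $g$ from }\omega\}\le MgD^g/N\le1/2.\tag{13}$$
In particular, $w_b\le1/2$.

*Presence.* Let $\Theta=1$ with probability $\varepsilon=Mg/|\Omega|\le1/2$, and $\Theta=0$ otherwise. If $\Theta=1$, all customers are present. If $\Theta=0$, each block $b$ is present as a whole with probability $w_b$, independently of the others.

**Lemma 14.** *We have $Z\le7Mg$. If (Y) holds, then $\mathrm{OPT}\le9Mg$.*

*Proof.* Edges of length one connect $\Omega$, so all customers can be visited at cost at most $2|\Omega|+2g\le3|\Omega|$. One block can be visited from the depot at cost at most $4g$. Thus $Z\le3\varepsilon|\Omega|+4Mg=7Mg$.

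Under (Y), partition $\Omega$ according to the parts of $V_H$. Visit the parts one after another, each along a path of length at most twice its number of locations. Visit the customers at one location consecutively. This tour has length at most $2|\Omega|+(\kappa+1)g\le3|\Omega|$, so the case $\Theta=1$ contributes at most $3Mg$.

Suppose $\Theta=0$. Edges within blocks cost at most $2Mg$ in expectation. Every other edge has length at most $g$ and starts at one of the following:

- the depot;
- the last present customer of a part;
- a customer whose part contains a present customer of another block.

A block drawn from $Q$ meets at most two parts in expectation, so there are at most $2M$ edges of the second kind in expectation. Counting ordered pairs of customers bounds the expected number of the third kind by $\kappa(Mg/\kappa)^2=M$. The conditional expected cost is at most $2Mg+g(1+3M)\le6Mg$. □

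**Lemma 15.** *If (N) holds, then $\mathrm{OPT}\ge Mg^2/256$.*

*Proof.* First let $\Lambda\subseteq\Omega$ satisfy $\pi(\Lambda)\le6g/M$. Write $\mathbf 1_\Lambda=f+f'$, where $f$ is the average of $\mathbf 1_\Lambda$ over the $G$-coordinate. The functions $Pf$ and $Pf'$ are orthogonal. By (N) and the choice of $G$,
$$\|P\mathbf 1_\Lambda\|^2\le\|Hf\|^2+\frac{\pi(\Lambda)}{12g^3}\le\frac1{Mg^2}.\tag{14}$$

Suppose that $\phi(\sigma)<Mg^2/256$. The case $\Theta=1$ shows that $\sigma$ has length less than $g|\Omega|/256$.

Cut the sequence of customers along $\sigma$ into consecutive *windows*. Close a window as soon as the blocks meeting it have total probability at least one; this total is then at most $3/2$. Let $K$ be the number of closed windows. At most one further window remains.

In a closed window, choose one customer from each block that meets it. By (13) and Lemma 2, given $\Theta=0$, the restricted tour travels at least $g$ inside this window with probability at least $1/32$. Hence $\phi(\sigma)\ge Kg/64$, and so $K<Mg/4$.

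Give each window $W$ the mass $m(W)=\sum_bw_b\,|b\cap W|\le3g/2$. These masses sum to $Mg$. Let $\Lambda_W$ be the set of locations occurring in $W$. Each change of location costs at least one, so
$$\sum_W\pi(\Lambda_W)\le\frac2{|\Omega|}\Big(\frac{g|\Omega|}{256}+K+1\Big)\le g.$$
Thus at most $M/6$ windows have $\pi(\Lambda_W)>6g/M$, and their total mass is at most $Mg/4$.

Consider any other window. Two given entries of a tuple drawn from $Q$ both lie in $\Lambda_W$ with probability $\|P\mathbf 1_{\Lambda_W}\|^2$. Using $k\le1+\binom k2$ for the blocks that meet $W$, and then (14), we get
$$m(W)\le\frac32+M\binom g2\|P\mathbf 1_{\Lambda_W}\|^2\le2.$$
It follows that $Mg\le Mg/4+2(K+1)<3Mg/4+2$. This contradicts $Mg\ge8$. □

### 6.2 The gap and the hardness result

The *expansion* of a vertex set is the probability that a stationary step starting in the set leaves it. The Small-Set Expansion Hypothesis (SSEH) of Raghavendra and Steurer (2010) states that for every $\eta>0$ there is $\delta>0$ for which the following two cases are NP-hard to distinguish: some set of measure $\delta$ has expansion at most $\eta$; or every set of measure $\delta$ has expansion at least $1-\eta$.

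We use Theorem 3.5 of Raghavendra et al. (2012). Under SSEH, for all $\kappa\in\mathbb N$ and $\epsilon,\gamma>0$, it is NP-hard to distinguish the following cases for a weighted graph $H$.

- **Yes:** $V_H$ has a partition into $\kappa$ sets of equal measure, each with expansion at most $\epsilon+o(\epsilon)$.
- **No:** every set $S$, of measure $\alpha$, satisfies $\langle\mathbf 1_S,H\mathbf 1_S\rangle\le\Gamma_{1-\epsilon/2}(\alpha)+\gamma$.

Here $\Gamma_\rho(\alpha)$ is the probability that two standard normal variables with correlation $\rho$ both lie in their upper tails of probability $\alpha$. Gaussian hypercontractivity gives $\Gamma_\rho(\alpha)\le\alpha^{2/(1+\rho)}$.

**Theorem 16.** *Consider metric instances with a depot whose presences form a second-order Markov chain.*

*(i) There are such instances, with $n$ arbitrarily large, for which $\mathrm{OPT}/Z=\Omega(\log n/\log\log n)$.*

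*(ii) Under SSEH, approximating $\mathrm{OPT}$ within any constant factor is NP-hard.*

*Both statements hold for 2-truncated Gaussian D-vines with all parameters in $\{0,1\}$.*

*Proof.* We first put the construction into the required form. List the customers block by block. Between any two consecutive customers, insert a dummy customer that is located at the depot and is present exactly when $\Theta=1$. This changes neither $Z$ nor $\mathrm{OPT}$.

Any two consecutive variables now reveal $\Theta$ and the state of the current block. So the sequence is a second-order Markov chain. Adjacent variables indicate nested events, and hence have the Gaussian copula with parameter one. Variables at distance two are either equal, which gives parameter one, or belong to different blocks and are independent given the dummy between them, which gives parameter zero.

(i) Let $H$ be a single vertex with a loop, and take $M=72g^4$. Then (N) holds, because $(6g/M)^2=1/(2Mg^2)$. Lemmas 14 and 15 give $\mathrm{OPT}/Z\ge g/1792$. There are at most $ND^g$ blocks, so $n\le g^{O(g)}$.

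(ii) Fix $g$. Choose $\epsilon$ so that the expansion in the Yes case is at most $1/g$. Define $a>0$ by $1+a=2/(2-\epsilon/2)$. Put $\tau=1/(72g^3)$ and $w=6g/M$. Choose the constant $M$ so large that $(2w/\tau^2)^{1+a}\le2\tau w$. Finally, set $\gamma=2\tau w$ and $\kappa=Mg^2$. The Yes case then gives (Y).

In the No case, let $f:V_H\to[0,1]$ have mean at most $w$. Put $S=\{f>\tau^2\}$ and $S'=\{Hf>\tau\}$. These sets have measures at most $w/\tau^2$ and $w/\tau$, respectively. Therefore
$$\|Hf\|^2\le\tau w+\langle\mathbf 1_{S'},Hf\rangle\le2\tau w+\langle\mathbf 1_{S\cup S'},H\mathbf 1_{S\cup S'}\rangle\le6\tau w=\frac1{2Mg^2}.$$
Thus (N) holds.

The instance has at most $2g|\Omega|^g$ customers and can be written down in polynomial time. By Lemmas 14 and 15, the bounds on $\mathrm{OPT}$ in the two cases differ by a factor $g/2304$. Since $g$ is arbitrary, (ii) follows. □

**Remark 17.** Without the dummy customers, $\Theta$ is a monotone factor with conditional load at most $g$, and the ratio in part (i) is $\Omega(g)$. So the linear dependence on $\lambda$ in Corollary 8 is optimal. Given $\Theta$, the same customers form a first-order Markov chain. Thus a monotone factor and first-order Markov dependence each allow a constant ratio, but their combination does not.

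## 7 Conclusion and future work

For metric instances with a depot, a priori routing is within a constant factor of reoptimization under every Archimedean copula and every first-order Markov chain. The same holds for Gaussian D-vines with fixed truncation level and parameters bounded away from $\pm1$. In each case, such a tour can be found in polynomial time. When the vine parameters are unrestricted, truncation level two already allows a nearly logarithmic gap and, under SSEH, rules out every constant approximation ratio unless P = NP.

Three questions remain. The constant in Theorem 7 is far too large for numerical use, and its true value is unknown. We have removed the depot only under conditional independence. Finally, it would be interesting to obtain Theorem 16(ii) from P ≠ NP alone.
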